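\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}_{\boldsymbol{p}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}

\title{The Topology of the Mutual Information of Multiple-Access Channels with Fixed Input Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an $N$-user discrete memoryless multiple-access channel (MAC), let $D(a)$ be the set of product input distributions whose mutual information is at least $a$. We determine the homotopy types of these sets when $N\geq2$ and the input sizes $n_1,\dots,n_N\geq2$ are fixed and the finite output alphabet is free. The non-empty sets $D(a)$ have exactly the homotopy types of the non-empty compact polyhedra in $\R^d$, where $d=\sum_k(n_k-1)-\max_k(n_k-1)$. The reason is a universality property: the mutual information, maximized over a user with the largest alphabet and then shifted and rescaled, can approximate any smooth function on a fixed $d$-dimensional cube. In particular, two users with binary inputs can have any prescribed positive finite number of input distributions achieving the sum capacity. For fixed input sizes and $m$ outputs, the largest number of strict local maxima is at least of order $m^d$ and at most polynomial in $m$.
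\end{abstract}

\section{Introduction}

The channel capacity, or sum capacity, of a discrete memoryless multiple-access channel (MAC) is the maximum of the mutual information over independent inputs. For a single-user discrete memoryless channel (DMC) the mutual information is concave. Hence the set $D(a)$ of input probability distributions (IPDs) on which it is at least $a$ is convex, whatever the output alphabet. With several users, concavity holds for each user separately. How much does this restrict the shape of $D(a)$? For example, if there are just two users and each has two letters, is there any bound on the number of pieces of $D(a)$, or on the number of isolated optimal IPDs?

In this paper we answer the question up to homotopy for every choice of input sizes $n_1,\dots,n_N\geq 2$, $N\geq2$, the finite output alphabet being unrestricted. The answer depends on the single number
\begin{equation}\label{eq:d}
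d=\sum_{k=1}^N(n_k-1)-\max_k(n_k-1).
\end{equation}
Concavity in one user forces $D(a)$ to have the homotopy type of a compact polyhedron in $\R^d$. Our main result is that every such polyhedron occurs. For two binary users $d=1$, and both numbers in the question above are unbounded.

The restriction is easy, and most of the paper concerns the construction. We start from a base MAC whose optimal IPDs form a $d$-dimensional set. We then add output letters of small probability, each of which contributes a term $-f\log f$ to the mutual information. These terms all have the same sign, so it is not enough to know that their linear span is large. The key step is an integral identity by which a positive mixture of such terms reduces, on the optimal set, to a multilinear function that can be cancelled. It requires a letter of probability greater than $1/2$ in an optimal distribution of a DMC, and a Z-channel supplies one. From this identity and a companion for negative powers, we deduce that rare outputs can approximate every smooth function on the optimal set.

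The sets $D(a)$ were considered by Watanabe and Kamoi~\cite{WK}, following Watanabe's work on two users and binary output~\cite{W96}. They call an MAC \emph{elementary} if no input alphabet is larger than the output alphabet, and they show that the capacity of any MAC is attained on an elementary sub-channel. They also assert that for an elementary MAC every $D(a)$ is connected and the Kuhn-Tucker conditions are sufficient. B\"uhler and Wunder~\cite{BW} disproved the sufficiency. Their example has binary inputs and output, and its three Kuhn-Tucker points are a global maximum, a lower local maximum and a saddle. It therefore has a disconnected $D(a)$ as well. They proved, for a subclass of the two-user MACs with binary inputs and output, that there is at most one interior stationary point, and they conjectured this for the whole class. That paper is the closest to ours. Later Leditzky {\it et al.}~\cite{LALS} proved that capacity computation is NP-hard when the alphabets grow, and Seshadri {\it et al.}~\cite{SLSS} gave global algorithms for two users. The device of maximizing over one user first is used in both \cite{BW} and \cite{SLSS}.

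Universality theorems are known in other subjects, such as those of Mn\"ev for realization spaces~\cite{Mnev} and of Datta for Nash equilibria~\cite{Datta}. There the number of variables grows with the set to be realized. Here the domain of the optimization stays fixed, and the exact dimension (\ref{eq:d}) is part of the result.

Section~\ref{S:def} fixes the notation. Section~\ref{S:main} states the theorems and proves the restriction. Section~\ref{S:base} develops the construction, and Section~\ref{S:proof} proves the remaining theorems. Section~\ref{S:binary} describes the case of binary inputs, and Section~\ref{S:concl} concludes.

\section{Profile of an MAC}\label{S:def}

{\it An $(n_1,\dots,n_N;m)$-MAC} has input alphabets $\{0,\dots,n_k-1\}$, an output alphabet of size $m$, and transition probabilities $P(j|\ii)$, where $\ii=(i_1,\dots,i_N)$. Throughout,
\[
N\geq2,\qquad 2\leq n_1\leq\dots\leq n_N=n,
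\]
so that $d=\sum_{k<N}(n_k-1)$. The MAC is elementary if $m\geq n$. We call it \emph{positive} if all $P(j|\ii)>0$.

{\it An IPD vector} $\p=(\p_1,\dots,\p_N)$ is a point of $X=X_1\times\dots\times X_N$, where $X_k$ is the probability simplex of user $k$. For a function $f$ of $\ii$ we write $\E f=\sum_{\ii}p_1(i_1)\cdots p_N(i_N)f(\ii)$. The output distribution is $q_{\p}(j)=\E P(j|\cdot)$.

{\it The mutual information} is written with $\Phi(t)=t\log t$, $\Phi(0)=0$, as
\begin{equation}\label{eq:I}
I(\p)=\sum_jT[P(j|\cdot)](\p),\qquad T[f](\p)=\E\Phi(f)-\Phi(\E f).
\end{equation}
Logarithms are natural. Note that $T[\lambda f]=\lambda T[f]$ for $\lambda\geq0$. The channel capacity is $C=\max_XI$, and an IPD vector attaining it is \emph{optimal}. We put
\[
D(a)=\{\p\in X\mid I(\p)\geq a\}.
\]

{\it The cumulative probabilities} are $F_k(u)=\sum_{i\leq u}p_k(i)$, so that $F_k(u)=1$ for $u\geq n_k-1$. The $d$ numbers
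\[
y_\alpha=F_k(u),\qquad \alpha=(k,u),\quad k<N,\quad 0\leq u\leq n_k-2,
\]
are affine coordinates on $X'=X_1\times\dots\times X_{N-1}$. We regard $X'$ as a polytope in $\R^d$ and write $\p=(y,\p_N)$.

{\it The profile} of the MAC is the function
\[
\psi(y)=\max_{\p_N\in X_N}I(y,\p_N),\qquad y\in X'.
\]

{\it A compact polyhedron} in $\R^d$ is the union of a finite simplicial complex in $\R^d$. It need not be convex or connected. For a closed box $B$, the space $C^\ell(B)$ carries the norm given by the largest absolute value of a partial derivative of order at most $\ell$.

\section{Main Result}\label{S:main}

We begin with the restriction that holds for every MAC.

\begin{theorem}\label{T:restrict}
For every $(n_1,\dots,n_N;m)$-MAC and every $a\leq C$, the set $D(a)$ is homotopy equivalent to $\{y\in X'\mid\psi(y)\geq a\}$, which is homeomorphic to a compact polyhedron in $\R^d$.
\end{theorem}

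\begin{IEEEproof}
The projection $\p\mapsto y$ maps the compact set $D(a)$ onto $\{\psi\geq a\}$. Its fibers are convex, because $I$ is concave in $\p_N$. Both sets are definable in the real exponential field, which is o-minimal~\cite{Wilkie}. By the triangulation theorem~\cite[Ch.~8]{vdD}, a compact definable subset of a Euclidean space is homeomorphic to a compact polyhedron in the same space.

The projection is closed and has connected fibers, so it induces a bijection of connected components. By Smale's theorem~\cite{Smale}, a continuous surjection of connected compact polyhedra with contractible and locally contractible fibers induces isomorphisms of all homotopy groups. By Whitehead's theorem the projection is then a homotopy equivalence on each component.
\end{IEEEproof}

The main theorem is the converse.

\begin{theorem}\label{T:realize}
Fix $N\geq2$ and $n_1,\dots,n_N\geq2$.
\begin{enumerate}
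\item For every non-empty compact polyhedron $K\subset\R^d$ there are an $m$, a positive elementary $(n_1,\dots,n_N;m)$-MAC and an $a>0$ such that $D(a)$ is homotopy equivalent to $K$.
\item For every integer $r\geq1$ there are an $m$ and a positive elementary $(n_1,\dots,n_N;m)$-MAC with exactly $r$ optimal IPD vectors, all in the interior of $X$.
\end{enumerate}
\end{theorem}

Both parts follow from a statement about the profile itself.

\begin{theorem}\label{T:profile}
Fix $N\geq2$ and $n_1,\dots,n_N\geq2$. There are a closed $d$-dimensional cube $\Omega$ in the interior of $X'$ and a constant $c>0$ with the following property. Let $g\in C^\infty(\R^d)$, $\ell\geq2$, $\delta>0$, and let $S$ be a finite subset of the interior of $\Omega$. Then there are an $m$, a positive elementary $(n_1,\dots,n_N;m)$-MAC and an $\varepsilon>0$ such that $h=(\psi-c)/\varepsilon$ satisfies:
\begin{enumerate}
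\item $h$ is smooth on $\Omega$ and $\|h-g\|_{C^\ell(\Omega)}<\delta$;
\item $h<g+\delta$ on all of $X'$;
\item $h$ and $g$ have the same derivatives of orders $0,\dots,\ell$ at each point of $S$.
\end{enumerate}
Moreover, for $y\in\Omega$ the maximizer of $I(y,\cdot)$ is unique and lies in the interior of $X_N$.
\end{theorem}

The last theorem measures how quickly local maxima can appear as outputs are added.

\begin{theorem}\label{T:count}
Fix $N\geq2$ and $n_1,\dots,n_N\geq2$. Let $\mathcal M(m)$ be the supremum of the number of strict local maxima of $I$ on $X$ over all $(n_1,\dots,n_N;m)$-MACs. For $m\geq n$,
\[
\left\lfloor\frac{m-n}{2d}\right\rfloor^d\leq\mathcal M(m)\leq c'\,m^{2(n_1+\dots+n_N)+n_1\cdots n_N},
\]
where $c'$ depends only on the input sizes.
\end{theorem}

\section{Features of the Base MAC}\label{S:base}

The construction has five parts. In \emph{A} we define the base MAC and find its set $Z$ of optimal IPD vectors. In \emph{B} we select functions on $Z$ that can serve as probabilities of new outputs. In \emph{C} we prove two mean value identities for them. In \emph{D} we deduce that their contributions form a dense cone. In \emph{E} we turn members of the cone into channels.

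\subsection{Base MAC}

Let $e_0,\dots,e_{n-1}$ be the point masses on $\{0,\dots,n-1\}$, and let $\bar e$ be the uniform distribution on $\{1,\dots,n-1\}$. For $0<\eta<1/2$ consider the DMC with positive entries
\[
V(\cdot|0)=(1-\eta)e_0+\eta\bar e,\qquad
V(\cdot|u)=\tfrac12e_0+\tfrac12\bigl((1-\eta)\bar e+\eta e_u\bigr),\quad 1\leq u\leq n-1.
\]
These $n$ vectors are linearly independent. Indeed, in a vanishing combination the coefficients for $u\geq1$ must be equal, and then all coefficients vanish because $\eta\neq1/2$. Hence the mutual information of $V$ is strictly concave and has a unique maximizer $\pi$. By symmetry $\pi_1=\dots=\pi_{n-1}$.

At $\eta=0$ the channel is equivalent to a Z-channel. Its mutual information is $H_b(t/2)-t\log2$, where $H_b$ is the binary entropy and $t$ is the probability of a non-zero input. This is maximal only at $t=2/5$. By continuity and compactness, $\pi_0\to3/5$ as $\eta\to0$. We fix $\eta$ so that $1/2<\pi_0<1$. Then every $\pi_u$ is positive, and $\theta_u=\pi_0+\dots+\pi_u$ satisfies
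\begin{equation}\label{eq:theta}
\tfrac12<\theta_0<\dots<\theta_{n-2}<1.
\end{equation}
Let $c>0$ be the capacity of $V$ and $q^*$ its optimal output distribution. The Kuhn-Tucker conditions for a DMC give $\mathrm{KL}(V(\cdot|u)\|q^*)=c$ for all $u$, where $\mathrm{KL}$ is the relative entropy.

The \emph{base MAC} is
\[
P_0(j|\ii)=V(j\mid\max_k i_k).
\]
Its mutual information is $I_0(\p)=c-\mathrm{KL}(q_{\p}\|q^*)$. Thus $I_0\leq c$, with equality exactly when $\max_ki_k$ has distribution $\pi$, that is, on
\[
Z=\Bigl\{\p\in X\Bigm|\prod_{k=1}^NF_k(u)=\theta_u,\ \ 0\leq u\leq n-2\Bigr\}.
\]
Let $Z'\subset X'$ be the projection of $Z$. Writing $\theta_\alpha=\theta_u$ for $\alpha=(k,u)$, we have
\[
Z'\subset B=\prod_\alpha[\theta_\alpha,1].
\]
The equations of $Z$ determine $\p_N$ continuously from $y$, and at $y=(1,\dots,1)$ they give the interior point $\p_N=\pi$. So all $y\in X'$ near $(1,\dots,1)$ lie in $Z'$ and give an interior $\p_N$. We fix a closed cube $\Omega$, with sides parallel to the axes, in the interior of the set of such $y$.

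For $y\in\Omega$ the affine map $\p_N\mapsto q_{\p}$ is injective, since $\prod_{k<N}F_k(u)>0$ and $V$ is non-singular. Therefore the Hessian of $I_0$ with respect to $\p_N$ is negative definite on $\Omega\times X_N$.

\subsection{Positive Functions}

Let $\cA$ be the space of functions on $B$ spanned by $1$, the $y_\alpha$ and the $1/y_\alpha$. A \emph{lift} of $f\in\cA$ is a function $\tilde f$ of $\ii$ such that
\[
\E\tilde f=f(y)\qquad\text{for all }\p=(y,\p_N)\in Z.
\]
For $\alpha=(k,u)$ let $\chi$ be the indicator of $i_k\leq u$, and let $\chi'$ be the indicator that $i_{k'}\leq u$ for all $k'\neq k$. These are lifts of
\[
A=y_\alpha\qquad\text{and}\qquad A'=\theta_\alpha/y_\alpha,
\]
respectively. Hence every member of $\cA$ has a lift.

Let $\cA_+$ consist of those $f\in\cA$ that are strictly positive on $B$ and have a strictly positive lift. If $f\in\cA_+$ and $w\in\cA$, then $f+tw\in\cA_+$ for all real $t$ near $0$.

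Fix $\alpha$ and put $\theta=\theta_\alpha$. By (\ref{eq:theta}) we can choose $\kappa$ and $\rho\in(0,1)$ with
\begin{equation}\label{eq:kappa}
1<\theta^{-1/2}<\kappa<\sqrt2,\qquad \rho+\rho^{-1}=2\kappa.
\end{equation}
Define two functions of $y_\alpha\in[\theta,1]$ by
\[
\xi=\sqrt A-\rho\sqrt{A'},\qquad \zeta=\sqrt{A'}-\rho\sqrt A.
\]
Both are positive, because $A,A'\in[\theta,1]$ and $\sqrt\theta>1/\kappa>\rho$. Since $AA'=\theta$, the functions $\xi^2$, $\zeta^2$ and $\xi\zeta$ belong to $\cA$. The function $\xi^2=A+\rho^2A'-2\rho\sqrt\theta$ has the lift
\[
\chi(1-\chi')+\rho^2\chi'(1-\chi)+2\rho\sqrt\theta\,(\kappa\sqrt\theta-1),
\]
as one checks from $\E(\chi\chi')=\theta$ on $Z$. This lift is strictly positive. Exchanging $\chi$ and $\chi'$ gives a strictly positive lift of $\zeta^2$. Consequently
\begin{equation}\label{eq:fs}
f_s=\xi^2+s\zeta^2\in\cA_+\qquad\text{for all }s>0.
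\end{equation}
Finally, the following combination is constant:
\begin{equation}\label{eq:const}
\xi^2+\zeta^2+2\kappa\xi\zeta=(\xi+\rho\zeta)(\xi+\zeta/\rho)=\frac{(1-\rho^2)^2\sqrt\theta}{\rho}=:\Lambda.
\end{equation}

\subsection{Mean Value Identities}

The next lemma is proved with two classical tools, Stieltjes inversion and the Laplace representation of $e^{-\sqrt x}$. What matters is that its weights are positive.

\begin{lemma}\label{L:mean}
Let $1<\kappa<\sqrt2$, and for $x,z>0$ put $Q=x+z+2\kappa\sqrt{xz}$.
\begin{enumerate}
\item With the strictly positive weight
\begin{equation}\label{eq:mu}
\mu(s)=\frac{2\kappa^3}{\pi\sqrt s}\cdot\frac{(1-s)^2+4(2-\kappa^2)s}{\bigl((1-s)^2+4\kappa^2s\bigr)^2},\qquad s>0,
\end{equation}
there are constants $b_1,b_2$, depending only on $\kappa$, such that
\begin{equation}\label{eq:mean1}
\int_0^\infty\Phi(x+sz)\mu(s)\,ds=(x+z)\log Q-2\kappa\sqrt{xz}+b_1x+b_2z.
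\end{equation}
\item For every $r\geq1$ there is a strictly positive weight $\mu_r$, independent of $x$ and $z$, such that
\begin{equation}\label{eq:mean2}
\int_0^\infty(x+sz)^{-r}\mu_r(s)\,ds=Q^{-r}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Put $\omega(t)=(t+1)\log(t+1+2\kappa\sqrt t)-2\kappa\sqrt t$ and $w=\sqrt t$. Differentiation in $t$ gives
\[
\omega'(t)=\log(w^2+2\kappa w+1)+\frac{w^2+1-2\kappa^2}{w^2+2\kappa w+1},\qquad
\omega''(t)=\frac{(w+2\kappa)^2+1+2\kappa^3/w}{(w^2+2\kappa w+1)^2}.
\]
The roots of $w^2+2\kappa w+1$ are negative. So $\omega''$ is holomorphic on $\mathbb C\setminus(-\infty,0]$ and extends continuously to each side of $(-\infty,0)$. It is $O(|t|^{-1/2})$ at $0$ and $O(|t|^{-1})$ at infinity. Cauchy's formula on a keyhole contour yields
\begin{equation}\label{eq:stieltjes}
\omega''(t)=-\frac1\pi\int_0^\infty\frac{\operatorname{Im}\omega''(-s+\mathrm i0)}{t+s}\,ds,\qquad t>0.
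\end{equation}
Substitute $w=\mathrm i\sqrt s$. The numerator of $\omega''$ becomes $(1+4\kappa^2-s)+\mathrm i(4\kappa\sqrt s-2\kappa^3/\sqrt s)$. The conjugate of its denominator is $(1-s)^2-4\kappa^2s-4\mathrm i\kappa\sqrt s(1-s)$. Their product has imaginary part
\[
-\frac{2\kappa^3}{\sqrt s}\bigl((1-s)^2+8s-4\kappa^2s\bigr).
\]
Hence (\ref{eq:stieltjes}) reads $\omega''(t)=\int_0^\infty\mu(s)(t+s)^{-1}ds$.

We have $\mu(s)=O(s^{-1/2})$ at $0$ and $\mu(s)=O(s^{-5/2})$ at infinity. Thus $\int\Phi(t+s)\mu(s)ds$ converges and has second derivative $\omega''(t)$, so it equals $\omega(t)+b_1t+b_2$. Also $\int\mu\,ds=\lim_{t\to\infty}t\omega''(t)=1$, and the symmetry $\mu(1/s)=s^3\mu(s)$ gives $\int s\mu\,ds=1$. Now (\ref{eq:mean1}) follows by integrating
\[
\Phi(x+sz)=z\,\Phi(x/z+s)+(x+sz)\log z.
\]

2) For $\beta>0$ we combine the formulas
\[
(\sqrt x+\beta\sqrt z)^{-r}=\frac1{\Gamma(r)}\int_0^\infty\lambda^{r-1}e^{-\lambda\sqrt x}e^{-\beta\lambda\sqrt z}d\lambda,\qquad
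e^{-\lambda\sqrt x}=\int_0^\infty e^{-ax}\frac{\lambda e^{-\lambda^2/(4a)}}{2\sqrt\pi\,a^{3/2}}\,da.
\]
They show that $(\sqrt x+\beta\sqrt z)^{-r}$ is the Laplace transform, over $a,b>0$, of a positive multiple of
\[
(ab)^{-3/2}(1/a+\beta^2/b)^{-(r+2)/2}.
\]
This density is positive and homogeneous of degree $r/2-2$. With $\rho+\rho^{-1}=2\kappa$ we have $Q=(\sqrt x+\rho\sqrt z)(\sqrt x+\sqrt z/\rho)$. So $Q^{-r}$ is the Laplace transform of the convolution $\sigma$ of two such densities, which is positive and homogeneous of degree $r-2$. The substitution $b=as$ gives
\[
Q^{-r}=\int_0^\infty\!\!\int_0^\infty e^{-a(x+sz)}a^{r-1}\sigma(1,s)\,da\,ds
=\Gamma(r)\int_0^\infty(x+sz)^{-r}\sigma(1,s)\,ds.
\]
All integrands are positive, so the changes of order are justified. Take $\mu_r(s)=\Gamma(r)\sigma(1,s)$.
\end{IEEEproof}

Put $x=\xi^2$ and $z=\zeta^2$. By (\ref{eq:const}), $Q$ is the constant $\Lambda$, and we obtain
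\begin{equation}\label{eq:key}
\int_0^\infty\Phi(f_s)\mu(s)\,ds\in\cA,\qquad
\int_0^\infty f_s^{-r}\mu_r(s)\,ds=\Lambda^{-r}.
\end{equation}
Both integrals converge absolutely in every $C^\ell$ norm. Indeed, the functions $f_s/(1+s)$ are bounded in $C^\ell$ and bounded away from zero, uniformly in $s$. Hence $\|\Phi(f_s)\|=O((1+s)\log(2+s))$ and $\|f_s^{-r}\|=O((1+s)^{-r})$. The first bound is integrable against $\mu$ by (\ref{eq:mu}), and the second against $\mu_r$ by (\ref{eq:mean2}) with $x=z=1$.

\subsection{Density}

Let $\cK$ be the set of functions on $B$ of the form
\begin{equation}\label{eq:G}
G=f^{(0)}-\sum_{b=1}^J\Phi(f^{(b)}),\qquad J\geq0,\quad f^{(0)}\in\cA,\quad f^{(1)},\dots,f^{(J)}\in\cA_+.
\end{equation}
It is a convex cone, because
\begin{equation}\label{eq:scale}
\lambda\Phi(f)=\Phi(\lambda f)-\Phi(\lambda)f\qquad(\lambda>0).
\end{equation}
Let $\cK_\alpha$ be the subcone in which all $f^{(b)}$ depend on $y_\alpha$ alone. We prove density by the Hahn-Banach theorem, as is customary for universal approximation~\cite{Cybenko}. For a cone that theorem provides only inequalities, and (\ref{eq:key}) will turn them into equalities. The following lemma then applies.

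\begin{lemma}\label{L:span}
Fix $\alpha$ and an integer $r\geq0$, and let $\Phi^{(r)}$ be the $r$th derivative of $\Phi$. A continuous linear functional on $C^\ell[\theta_\alpha,1]$ that vanishes on $\Phi^{(r)}(f_s)$ for all $s>0$ is zero.
\end{lemma}

\begin{IEEEproof}
Differentiate $i\geq2$ times in $s$ at $s=1$. Since $\Phi^{(r+i)}(t)$ is a non-zero multiple of $t^{1-r-i}$, the functional vanishes on $f_1^{1-r}\tau^i$ for all $i\geq2$, where $\tau=\zeta^2/(\xi^2+\zeta^2)>0$. The positive ratio
\[
\zeta/\xi=(\sqrt\theta-\rho y_\alpha)/(y_\alpha-\rho\sqrt\theta)
\]
has strictly negative derivative, and so does $\tau$. Polynomials in $\tau$ are therefore dense in $C^\ell[\theta_\alpha,1]$. They remain dense after multiplication by the positive smooth function $f_1^{1-r}\tau^2$.
\end{IEEEproof}

\begin{proposition}\label{P:dense}
For every $\ell$, the cone $\cK$ is dense in $C^\ell(B)$, and $\cK_\alpha$ is dense in $C^\ell[\theta_\alpha,1]$.
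\end{proposition}

\begin{IEEEproof}
It suffices to show that a continuous linear functional $\nu$ that is non-negative on $\cK$ is zero. Such a $\nu$ satisfies
\begin{equation}\label{eq:dual}
\nu(f)=0\quad(f\in\cA),\qquad \nu(\Phi(f))\leq0\quad(f\in\cA_+).
\end{equation}
We prove by induction on $r\geq0$ the statement
\begin{quote}
$(H_r)$\quad $\nu\bigl(W(y)\varphi(y_\alpha)\bigr)=0$ for every polynomial $W$ of degree at most $r$, every $\alpha$, and every $\varphi\in C^\ell[\theta_\alpha,1]$.
\end{quote}

Fix $\alpha$. By (\ref{eq:key}) and (\ref{eq:dual}), $\int\nu(\Phi(f_s))\mu(s)ds=0$. The function $s\mapsto\nu(\Phi(f_s))$ is continuous and non-positive, and $\mu>0$. So this function vanishes identically, and Lemma~\ref{L:span} gives $(H_0)$. The same argument, applied to a functional on $C^\ell[\theta_\alpha,1]$, proves the assertion about $\cK_\alpha$.

Let $r\geq1$ and assume $(H_{r-1})$. Fix $\alpha$ and an affine function $w$ of $y$, so that $w\in\cA$. For each $s>0$ the function
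\[
t\longmapsto\nu\bigl(\Phi(f_s+tw)\bigr)
\]
is smooth and non-positive in a neighborhood of $t=0$. Its $i$th derivative at $0$ is $\nu(w^i\Phi^{(i)}(f_s))$, which vanishes for $0\leq i<r$ by $(H_{r-1})$. By Taylor's formula, the number
\[
\gamma(s)=\nu\bigl(w^r\Phi^{(r)}(f_s)\bigr)
\]
is zero if $r$ is odd and non-positive if $r$ is even. For even $r$ we have $\Phi^{(r)}(t)=(r-2)!\,t^{1-r}$, so (\ref{eq:key}) gives
\[
\int_0^\infty\gamma(s)\mu_{r-1}(s)\,ds=(r-2)!\,\Lambda^{1-r}\,\nu(w^r).
\]
Every non-constant monomial of $w^r$ is a coordinate times a monomial of degree at most $r-1$. Hence $\nu(w^r)=0$ by $(H_{r-1})$. As $\gamma$ is continuous and $\mu_{r-1}>0$, it follows that $\gamma\equiv0$ for even $r$ too.

Lemma~\ref{L:span}, applied to $\varphi\mapsto\nu(w^r\varphi(y_\alpha))$, shows that this functional is zero. The $r$th powers of affine functions span the polynomials of degree at most $r$, so $(H_r)$ holds.

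Thus $\nu$ vanishes on all polynomials, and these are dense in $C^\ell(B)$.
\end{IEEEproof}

\subsection{Rare Outputs}

Let $G$ be as in (\ref{eq:G}). Choose lifts $\tilde f^{(b)}$, strictly positive for $b\geq1$. For each $\ii$ choose $R(\cdot|\ii)\in\R^n$ such that
\begin{equation}\label{eq:R}
\sum_jR(j|\ii)=-\sum_{b=1}^J\tilde f^{(b)}(\ii),\qquad
\sum_jR(j|\ii)\log\frac{P_0(j|\ii)}{q^*(j)}=\tilde f^{(0)}(\ii)-\sum_{b=1}^J\Phi\bigl(\tilde f^{(b)}(\ii)\bigr).
\end{equation}
These two linear equations are solvable, because $P_0(\cdot|\ii)\neq q^*$ and hence the logarithm is not constant in $j$. Give the $n$ old outputs the probabilities $P_0(j|\ii)+\varepsilon R(j|\ii)$, and add $J$ new outputs with probabilities $\varepsilon\tilde f^{(b)}(\ii)$. For small $\varepsilon>0$ this is a positive elementary MAC with $n+J$ outputs.

We need this construction with parameters. Let $G_0,\dots,G_M\in\cK$ have data $R_v$ and $\tilde f_v^{(b)}$, $0\leq v\leq M$. For a probability vector $t=(t_0,\dots,t_M)$ put $G_t=\sum_vt_vG_v$ and $R_t=\sum_vt_vR_v$. Use the probabilities $P_0+\varepsilon R_t$ for the old outputs and $\varepsilon t_v\tilde f_v^{(b)}$ for the new outputs $(v,b)$, $b\geq1$. For small $\varepsilon>0$ the MAC is positive whenever all $t_v>0$. By (\ref{eq:I}) its mutual information is
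\begin{equation}\label{eq:Ieps}
I_{\varepsilon,t}=\sum_{j=0}^{n-1}T\bigl[P_0(j|\cdot)+\varepsilon R_t(j|\cdot)\bigr]+\varepsilon\sum_{v}\sum_{b\geq1}t_v\,T\bigl[\tilde f_v^{(b)}\bigr].
\end{equation}
The right-hand side is a smooth function of $(\varepsilon,t,\p)$ for small $\varepsilon$ of either sign, up to the boundary of $X$. Let $\psi_{\varepsilon,t}$ be its maximum over $\p_N$, and put $h_{\varepsilon,t}=(\psi_{\varepsilon,t}-c)/\varepsilon$.

\begin{proposition}\label{P:rare}
The following hold for all sufficiently small $|\varepsilon|$, uniformly in $t$.
\begin{enumerate}
\item For $y\in\Omega$ the maximizer of $I_{\varepsilon,t}(y,\cdot)$ is unique and interior. The function $h_{\varepsilon,t}(y)$, $y\in\Omega$, extends smoothly in $(\varepsilon,t,y)$ to $\varepsilon=0$, with $h_{0,t}=G_t$.
\item Given a continuous function $\bar g$ on $X'$ with $G_v<\bar g$ on $Z'$ for all $v$, we have $h_{\varepsilon,t}<\bar g$ on $X'$ for sufficiently small $\varepsilon>0$.
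\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Differentiating (\ref{eq:Ieps}) gives
\[
\frac{\partial I_{\varepsilon,t}(\p)}{\partial\varepsilon}\Big|_{\varepsilon=0}
=\E\sum_jR_t(j|\cdot)\log\frac{P_0(j|\cdot)}{q_{\p}(j)}+\sum_v\sum_{b\geq1}t_v\,T\bigl[\tilde f_v^{(b)}\bigr](\p).
\]
On $Z$ we have $q_{\p}=q^*$. So (\ref{eq:R}) and the definition of a lift show that
\begin{equation}\label{eq:first}
\frac{\partial I_{\varepsilon,t}(\p)}{\partial\varepsilon}\Big|_{\varepsilon=0}=G_t(y),\qquad \p=(y,\p_N)\in Z.
\end{equation}

1) For small $|\varepsilon|$ the Hessian in $\p_N$ remains negative definite on the compact set $\Omega\times X_N$. At $\varepsilon=0$ there is an interior stationary point in $\p_N$, namely the point of $Z$ over $y$. By the implicit function theorem and compactness it continues smoothly to small $\varepsilon$, and by strict concavity it is the unique maximizer. Thus $\psi_{\varepsilon,t}(y)$ is smooth and equals $c$ at $\varepsilon=0$. Its derivative in $\varepsilon$ there is $G_t(y)$, by stationarity and (\ref{eq:first}). The assertion about $h_{\varepsilon,t}$ follows.

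2) Otherwise there are $\varepsilon_r\downarrow0$, $t^r\to t$ and $\p^r\to\p$ with $I_{\varepsilon_r,t^r}(\p^r)\geq c+\varepsilon_r\bar g(y^r)$. In the limit $I_0(\p)\geq c$, so $\p\in Z$. Since $I_0(\p^r)\leq c$, we also have
\[
\bigl(I_{\varepsilon_r,t^r}(\p^r)-I_0(\p^r)\bigr)/\varepsilon_r\geq\bar g(y^r).
\]
Passing to the limit with (\ref{eq:first}) gives $G_t(y)\geq\bar g(y)$ at a point $y\in Z'$, a contradiction.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{T:realize}, \ref{T:profile} and \ref{T:count}}\label{S:proof}

\subsection{Proof of Theorem~\ref{T:profile}}

Take $\Omega$ and $c$ from the base MAC. Let $\mathcal J$ list the partial derivatives of orders $0,\dots,\ell$ of a function at the points of $S$, one for each multi-index and point. It is a continuous linear map of $C^\ell(B)$ onto some $\R^M$.

Choose $\varphi_0,\dots,\varphi_M\in C^\ell(B)$ of norm less than $\delta/4$ whose images under $\mathcal J$ are the vertices of a simplex with $0$ in its interior. This property is stable under small changes. By Proposition~\ref{P:dense} we can approximate $g+\varphi_v$ by $G_v\in\cK$ so closely that the vectors $\mathcal J(G_v-g)$ have the same property and
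\[
\|G_v-g\|_{C^\ell(B)}<\delta/2,\qquad 0\leq v\leq M.
\]

By Proposition~\ref{P:rare} the map $(\varepsilon,t)\mapsto\mathcal J(h_{\varepsilon,t}-g)$ is smooth. At $\varepsilon=0$ it is a non-singular affine map in $t$, and it vanishes at a probability vector $t^0$ with positive entries. The implicit function theorem gives $t(\varepsilon)\to t^0$ with $\mathcal J(h_{\varepsilon,t(\varepsilon)}-g)=0$. (If $S$ is empty, then $M=0$ and there is nothing to solve.)

For small $\varepsilon>0$ the MAC with parameters $(\varepsilon,t(\varepsilon))$ is positive and elementary, and it has property 3). Property 1) and the assertion about the maximizer follow from the first part of Proposition~\ref{P:rare}. Property 2) follows from its second part with $\bar g=g+\delta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T:realize}}

1) After scaling and translation, $K$ lies in the interior of $\Omega$. It has there a compact neighborhood $U$ with smooth boundary that deformation retracts onto it~\cite{Hirsch}. Choose a smooth $g$ such that $U=\{g\geq0\}$, zero is a regular value of $g$, and $g=-1$ outside the interior of $\Omega$.

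Apply Theorem~\ref{T:profile} with $\ell=2$, $S$ empty and $\delta<1$. Then $h<0$ on the part of $X'$ outside the interior of $\Omega$. If $\delta$ is small enough, every function $(1-\lambda)g+\lambda h$, $0\leq\lambda\leq1$, has zero as a regular value on $\Omega$ and is negative on $\partial\Omega$. The sets where these functions are non-negative are therefore isotopic. In particular $\{\psi\geq c\}=\{h\geq0\}$ is diffeomorphic to $U$. By Theorem~\ref{T:restrict}, $D(c)$ is homotopy equivalent to $K$.

2) Let $S$ be any set of $r$ points in the interior of $\Omega$, and let $g(y)=-\prod_{z\in S}|y-z|^2$. Choose disjoint closed balls in $\Omega$, centered at these points, on which the Hessian of $g$ is negative definite. Apply Theorem~\ref{T:profile} with $\ell=2$. For small $\delta$, the function $h$ is strictly concave on each ball, and $h<g+\delta<0$ on the rest of $X'$. At the points of $S$, both $h$ and its gradient vanish. So $\psi$ attains its maximum exactly on $S$. Over each point of $S$ there is exactly one maximizing $\p_N$, and it is interior. \hfill$\blacksquare$

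\subsection{Proof of Theorem~\ref{T:count}}

For the lower bound let $r=\lfloor(m-n)/(2d)\rfloor$, and assume $r\geq1$. For each $\alpha$ choose $r$ interior points of the corresponding side of $\Omega$. Taking first and second derivatives at these points maps $C^2[\theta_\alpha,1]$ onto $\R^{2r}$. By Proposition~\ref{P:dense} the image of $\cK_\alpha$ is dense and convex, so it is all of $\R^{2r}$. Thus some $G_\alpha\in\cK_\alpha$ has $G_\alpha'=0$ and $G_\alpha''=-1$ at all $r$ points.

By Carath\'eodory's theorem for cones, the sum of the images of the terms $\Phi(f^{(b)})$ of $G_\alpha$ is a non-negative combination of at most $2r$ of them. In view of (\ref{eq:scale}), we may assume that $G_\alpha$ has at most $2r$ such terms. Then $G=\sum_\alpha G_\alpha$ has at most $2dr$ such terms and at least $r^d$ non-degenerate local maxima in the interior of $\Omega$.

By Proposition~\ref{P:rare} with $M=0$, these local maxima persist in the profile for small $\varepsilon>0$. Since the maximizing $\p_N$ is unique, each gives a strict local maximum of $I$. The MAC has at most $n+2dr\leq m$ outputs. Splitting an output into equal parts does not change $I$, so we can make the number exactly $m$.

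For the upper bound we use Khovanskii's theorem in the following form~\cite[Cor.~3.3]{GV}. Let $\phi_1,\dots,\phi_r$ be analytic on $\R^e$, and suppose that each partial derivative of $\phi_b$ is a polynomial of degree at most $\Delta$ in the variables and $\phi_1,\dots,\phi_b$. Then the common zero set of polynomials of degree at most $\beta$ in the variables and $\phi_1,\dots,\phi_r$ has $O(\Delta^{e-1+r})$ connected components. The implied constant depends only on $e$, $r$ and $\beta$.

The number of faces of $X$ depends only on the input sizes, so it suffices to treat the relative interior of one face. Discard the input letters and outputs that have probability zero there. Write the remaining input probabilities as exponentials of $e\leq\sum_kn_k$ real variables, without imposing normalization yet. Let $\Pi=\prod_jq_{\p}(j)>0$. As the functions $\phi_b$ take these exponentials, then $1/\Pi$, and then
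\[
L_{\ii}=\sum_jP(j|\ii)\log\frac{P(j|\ii)}{q_{\p}(j)}
\]
for each remaining input tuple $\ii$. The hypothesis holds with $r\leq e+1+\prod_kn_k$ and $\Delta=Nm+2$.

The stationary points of $I$ on the open face are defined by the normalizations and by the condition that, for each $k$, the sum
\[
\sum_{\ii:\,i_k=u}L_{\ii}\prod_{k'\neq k}p_{k'}(i_{k'})
\]
be the same for all remaining letters $u$. These equations have degree at most $N$. Hence the stationary set has $O(m^{2\sum_kn_k+\prod_kn_k})$ components.

Finally, a strict local maximum in the open face is an isolated point of the stationary set. Otherwise curve selection~\cite{vdD} would give a differentiable curve of other stationary points tending to it, and $I$ would be constant on that curve. So each strict local maximum is a component by itself. \hfill$\blacksquare$

\section{Binary-inputs MAC}\label{S:binary}

For two binary users, the base MAC is the logical OR of the inputs followed by a slightly perturbed Z-channel. Its optimal set is the arc
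\[
p_1(0)\,p_2(0)=\theta_0,\qquad \theta_0\approx3/5.
\]
Theorem~\ref{T:profile} says that rare outputs can impose, up to a small error and a small scale, any smooth height function along a piece of this arc. The proof of Theorem~\ref{T:count} gives a $(2,2;2r+2)$-MAC with at least $r$ strict local maxima in the interior of the square. Thus the uniqueness of the interior stationary point conjectured in \cite{BW} for binary output cannot extend to any bound that is independent of the output size.

The asymmetry of the Z-channel is essential to our proof. The noiseless OR channel has $\theta_0=1/2$, which leaves no $\kappa$ satisfying (\ref{eq:kappa}), and for $\kappa>\sqrt2$ the weight (\ref{eq:mu}) is negative near $s=1$.

For $N$ binary users, $d=N-1$. By Theorems~\ref{T:restrict} and \ref{T:realize}, every component of $D(a)$ is contractible when $N=2$, while a component may have any finite number of holes when $N=3$. When $N=5$, the set $D(a)$ may have the homotopy type of the real projective plane. This cannot happen for $N\leq4$, since by Alexander duality a compact polyhedron in $\R^3$ has no torsion in its homology.

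\section{Conclusions}\label{S:concl}

For fixed input sizes and an unrestricted finite output alphabet, concavity in a single user accounts for every restriction on the homotopy type of $D(a)$. The possible types are those of the compact polyhedra in $\R^d$, and all of them occur for positive elementary MACs. This classification replaces the connectedness asserted in~\cite{WK}.

The channels constructed here are small perturbations of one base MAC. The differences between their peaks and valleys on $\Omega$ are therefore small, and the number of outputs depends on the shape to be realized. The exponents in Theorem~\ref{T:count} do not match. We do not know whether $d$ is the true exponent, even for two binary users.

\end{document}
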